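\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks, citecolor=blue]{hyperref}
\usepackage[a4paper, margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf A Short Proof of Uniform Rates for the Size-Shape Decomposition of Positive Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A positive trajectory splits into a size, its integral, and a shape, the trajectory rescaled to a density. The main theorem of Kundu and M\"uller (2024) gives rates for estimating both, uniformly over $n$ subjects with at least $N$ noisy measurements each. We derive these rates from one Chernoff bound and two identities. The theorem is false exactly as printed, because a finite error variance does not control the maximum over subjects. Our proof adds a tail condition on the errors and the condition $\log N=O(\log n)$. Both are shown to be necessary when every subject has of the order of $N$ measurements, so that for such designs the proof covers every case in which the theorem is true. The argument also improves the Wasserstein rate from $(\log n/N)^{1/6}$ to $(\log n/N)^{1/2}$ and sharpens the rate for global Fr\'echet regression.
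\end{abstract}

\noindent{\bf Keywords:} Fr\'echet regression, functional data analysis, maximal inequality, size-shape decomposition, Wasserstein metric.

\section{Introduction}

Activity counts, intensities and many other kinds of functional data are positive by nature. One way to respect this constraint is to model the total mass of a trajectory separately from the distribution of that mass over time. This was done for point process intensities by \citet{GM} and for noisily observed curves by \citet{KM}, in both cases in combination with Fr\'echet regression \citep{PM}.

The central result of \citet{KM}, their Theorem 4.1, states that the size and shape of all subjects are recovered simultaneously by simple averaging. The rates are the powers $1/2$, $1/3$ and $1/6$ of $\log n/N$, for the size, the shape in the supremum norm, and the shape in the Wasserstein metric. The errors are only assumed to have mean zero and finite variance. Under this assumption all three uniform assertions can fail (Example~\ref{ex}), so a proof must also identify when the theorem holds.

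The relevant tools have a long history. Exponential bounds for truncated sums go back to \citet{Ch} and \citet{FN}. Splitting a local average into its bias and a maximum of averaged errors is the usual way to obtain uniform rates; see \citet{BPS} for sub-Gaussian errors. Worst-case bounds for maxima of averages over moment classes are given by \citet{BK} and \citet{Chang}, and two-sided tail estimates for general sums by \citet{HM}. It is also known that a lower bound on the densities allows one to control the Wasserstein distance linearly by a weak norm \citep{BL,NB}. We claim none of these ideas as new.

The proof given here takes about a page and uses no probabilistic result beyond the Markov and Cauchy--Schwarz inequalities. A single lemma handles the errors for both size and shape. The Wasserstein assertion follows in one line from the equation that defines a quantile of the unnormalized curve. This step needs neither the supremum bound for the estimated density nor a comparison between probability metrics, and it loses no square root. We know of no other proof than the original one, which also rests on a uniform bound for the binned curves. The text of \citet{KM} available to us indicates that argument without reproducing it, so we do not attempt a line-by-line comparison.

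Section~\ref{s2} recalls the decomposition, Section~\ref{s3} presents the estimates and results, and Section~\ref{s4} contains a short discussion. The complete proof of the main theorem is Appendix~\ref{appA}. The refinements and the converse, on which that proof does not depend, are proved in Appendix~\ref{appB}.

\section{Modeling Positive Functional Data}\label{s2}

Let $Y$ be a random continuous function from $[0,1]$ to $(0,\infty)$.

\begin{definition}
The \emph{size} of $Y$ is $\tau=\int_0^1Y$, and its \emph{shape} is the density $f=Y/\tau$.
\end{definition}

The quantile function of the shape can be written without normalizing $Y$,
\begin{equation}\label{Q}
Q(u)=\min\Bigl\{t\in[0,1]:\ \int_0^tY=u\int_0^1Y\Bigr\},\qquad u\in[0,1].
\end{equation}
It belongs to the closed convex set $\mathcal Q\subset L^2([0,1])$ of nondecreasing functions with values in $[0,1]$. The Wasserstein distance between two shapes is $d_W(f_1,f_2)=\|Q_1-Q_2\|_{L^2}$. By the intermediate value theorem, \eqref{Q} defines an element of $\mathcal Q$ for every integrable function, positive or not. We use this to give $d_W$ a meaning when an estimated curve takes negative values.

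\section{Estimation and Convergence}\label{s3}

\subsection{Estimates and assumptions}

Let $Y_1,\dots,Y_n$ be copies of $Y$, with sizes $\tau_i$, shapes $f_i$ and quantile functions $Q_i$. The data are $Z_{ij}=Y_i(t_{ij})+\eps_{ij}$, $j=1,\dots,N_i$, on fixed equidistant grids. We only use that $(j-1)/N_i\le t_{ij}\le j/N_i$, which holds for each of the usual equidistant designs.

Partition $[0,1]$ into intervals $B_1,\dots,B_L$ of length $\gamma=1/L$, and let $m_{i\ell}$ be the number of the $t_{ij}$ in $B_\ell$. On $B_\ell$, let $\wh Y_i$ be the average of the corresponding $m_{i\ell}$ measurements. The estimates of \citet{KM} are
\[
\wh\tau_i=\frac1{N_i}\sum_{j=1}^{N_i}Z_{ij},\qquad
\wh f_i=\frac{\wh Y_i}{I_i},\quad\text{where } I_i=\int_0^1\wh Y_i .
\]
(Their formula for $\wh\tau_i$ has $N$ in place of $N_i$. We read it as the average over the whole grid, since otherwise part of the domain is omitted.) We set $\wh f_i=0$ if $I_i=0$, and define $\wh Q_i$ by applying \eqref{Q} to $\wh Y_i$. Their assumptions are the following.

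\begin{enumerate}[leftmargin=3.2em]
\item[(A1)] The $\eps_{ij}$ are independent copies of a variable $\eps$ with mean $0$ and variance $\sigma^2<\infty$, and are independent of the trajectories.
\item[(A2)] The integers $N=N(n)$ satisfy $N<\min_iN_i$ and $\log n/N\to0$.
\item[(A3)] Almost surely $Y\in C^2$, $|Y'(0)|\le c_1$ and $\|Y''\|_\infty\le c_2$, for constants $c_1,c_2$.
\item[(S0)] Almost surely $\kappa_0\le Y\le\kappa_1$, for constants $0<\kappa_0\le\kappa_1<\infty$.
\end{enumerate}

\noindent Of (A3) we only need that $Y$ is Lipschitz with constant $c=c_1+c_2$. Throughout,
\[
r=(\log n/N)^{1/2},\qquad \alpha=(\log n/N)^{1/3},\qquad \gamma\asymp\alpha,
\]
where $\asymp$ means that the ratio stays between positive constants. All inequalities are asserted for large $n$. Since $|m_{i\ell}-N_i\gamma|\le2$ and $N\gamma\to\infty$,
\begin{equation}\label{count}
N_i\gamma/2\le m_{i\ell}\le2N_i\gamma .
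\end{equation}

These assumptions do not even imply consistency uniformly over subjects.

\begin{example}\label{ex}
Let $Y\equiv1$, $N=\lceil\log^2n\rceil$, $N_i=N+1$ and $\eps=V-3/2$, where $\PP(V>z)=z^{-3}$ for $z\ge1$. Then (A1)--(A3) and (S0) hold and all measurements are positive. The event that $Z_{i1}>N^3$ and $Z_{ij}\le N$ for all $j\ge2$ has probability $(1+o(1))N^{-9}$. As $nN^{-9}\to\infty$, it occurs for some $i$ with probability tending to one. For this subject $\wh\tau_i\ge N^3/N_i$. By \eqref{count}, the integral of $\wh Y_i$ is at least $N^3/(2N_i)$ over the first bin, while it is at most $N$ over the rest. Thus $\wh f_i$ puts mass $1-o(1)$ on $[0,\gamma]$, and
\[
|\wh\tau_i-\tau_i|\to\infty,\qquad\|\wh f_i-f_i\|_\infty\to\infty,\qquad d_W(\wh f_i,f_i)\to3^{-1/2}.
\]
\end{example}

The missing conditions are as follows, with $\lambda$ standing for $r$ or $\alpha$.

\begin{enumerate}[leftmargin=3.2em]
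\item[(T$_\lambda$)] For every $\delta>0$ there are constants $a,v>0$ and levels $b_n\in(0,\infty]$ such that, for large $n$,
\[
\PP(|\eps|>b_n)\sum_{i=1}^nN_i\le\delta,\qquad
\E\bigl(\eps^2e^{a\lambda|\eps|}\one_{\{|\eps|\le b_n\}}\bigr)\le v .
\]
\item[(P)] $\log N=O(\log n)$.
\end{enumerate}

\noindent Condition (T$_\alpha$) implies (T$_r$), because $r\le\alpha$. Both hold with $b_n=\infty$ if $|\eps|$ has a finite exponential moment, in particular for sub-Gaussian errors. Heavy tails are allowed on dense grids: if $\E|\eps|^q<\infty$ and $\lambda^q\sum_iN_i=O(1)$, then (T$_\lambda$) holds with $b_n=1/\lambda$. Condition (P) says that $N$ grows at most polynomially in $n$.

\subsection{Uniform rates for size and shape}

\begin{thm}\label{main}
Assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item The size estimates satisfy $n^{-1}\sum_{i=1}^n|\wh\tau_i-\tau_i|=O_p(N^{-1/2})$.
\item Under (T$_r$),
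\begin{equation}\label{size}
\max_{i\le n}|\wh\tau_i-\tau_i|=O_p\bigl((\log n/N)^{1/2}\bigr).
\end{equation}
\item Under (S0), (T$_\alpha$) and (P), all $\wh f_i$ are positive densities with probability tending to one, and
\begin{align}
\max_{i\le n}\|\wh f_i-f_i\|_\infty&=O_p\bigl((\log n/N)^{1/3}\bigr),\label{shape}\\
\max_{i\le n}d_W(\wh f_i,f_i)&=O_p\bigl((\log n/N)^{1/3}\bigr).\label{wass}
\end{align}
\end{enumerate}
\end{thm}

\noindent These are the four assertions of Theorem 4.1 of \citet{KM}, with the exponent in \eqref{wass} raised from $1/6$ to $1/3$. The next result shows that the added conditions follow from the assertions themselves.

\begin{thm}\label{conv}
Assume (A1)--(A3), (S0), $\sigma>0$ and $\max_iN_i=O(N)$. Then \eqref{size} holds if and only if (T$_r$) holds. Moreover, \eqref{size} and \eqref{shape} both hold if and only if (T$_\alpha$) and (P) both hold.
\end{thm}

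\noindent For these designs, therefore, the four assertions cannot be proved under weaker hypotheses. For instance, \eqref{shape} fails even for Gaussian errors when $N=2^n$ and $N_i=N+1$. In the excluded case $\sigma=0$, the proof of Theorem~\ref{main} needs no added condition.

A closer look at the bias improves \eqref{wass} further and removes (P).

\begin{prop}\label{sharp}
Under (A1)--(A3) and (S0), $\max_i\E\, d_W^2(\wh f_i,f_i)=O(N^{-1}+\alpha^4)$. If (T$_r$) also holds, then
\[
\max_{i\le n}d_W(\wh f_i,f_i)=O_p\bigl((\log n/N)^{1/2}\bigr).
\]
\end{prop}

\subsection{Global Fr\'echet regression}

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has mean $\mu$ and positive definite covariance $\Sigma$. Fix $x$ and put $s(X,x)=1+(X-\mu)^T\Sigma^{-1}(x-\mu)$. Let $s_{in}(x)$ be $s(X_i,x)$ with $\mu$ and $\Sigma$ replaced by the empirical mean $\bar X$ and covariance $\wh\Sigma$.

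Since the weights have mean one, weighted Fr\'echet means in a closed convex subset of a Hilbert space are projections of weighted averages \citep{PM}. We take $[\kappa_0,\infty)$ as the size space, as in Appendix A.2 of \citet{KM}. As the shape space we take all of $\mathcal Q$, because the quantile functions of densities do not form a closed set. With $\Pi$ denoting projection onto the relevant space, the targets and their estimates are
\[
R_{G_\oplus}(x)=\Pi\,\E\bigl(s(X,x)R\bigr),\qquad
\wh R_{G_\oplus}(x)=\Pi\Bigl(\frac1n\sum_{i=1}^ns_{in}(x)\wh R_i\Bigr),\qquad R\in\{\tau,Q\}.
\]

\begin{thm}\label{reg}
Under (A1)--(A3), (S0) and $\E\|X\|^4<\infty$,
\begin{align*}
|\wh\tau_{G_\oplus}(x)-\tau_{G_\oplus}(x)|&=O_p\bigl(N^{-1/2}+n^{-1/2}\bigr),\\
\|\wh Q_{G_\oplus}(x)-Q_{G_\oplus}(x)\|_{L^2}&=O_p\bigl(N^{-1/2}+(\log n/N)^{2/3}+n^{-1/2}\bigr).
\end{align*}
\end{thm}

\noindent This implies the rates in Theorem 4.2 of \citet{KM}, and requires neither (T$_\lambda$) nor (P). The fourth moment of $X$ is not assumed there, but a second moment does not suffice; see Appendix~\ref{appreg}.

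\section{Discussion}\label{s4}

The shape of a curve is a ratio, but its quantiles solve an equation that is linear in the curve. For this reason the Wasserstein error is controlled by integrals of $\wh Y_i-Y_i$, and shape in the Wasserstein metric can be estimated at the same uniform rate as size. Only the supremum norm depends on the individual bins. This accounts for its slower rate, its stronger tail condition and the need for (P).

The converse is limited to $\max_iN_i=O(N)$, since otherwise $N$ may greatly understate the amount of data. We have not treated monotone trajectories. There the curve plays the role of a distribution function, and a linear bound for the quantiles would call for a lower bound on $Y'$.

\appendix

\section{Proof of the main theorem}\label{appA}

\begin{lemma}\label{lem}
Assume (A1), (A2) and (T$_\lambda$), where $\lambda\in\{r,\alpha\}$, and let $A>0$ be a constant. For each $n$, consider at most $n^A$ sums of the form $S=\sum_jw_j\eps_{ij}$, with nonrandom weights satisfying $0\le w_j\le A\lambda^2/\log n$ and $\sum_jw_j\le1$. Then $\max|S|=O_p(\lambda)$.
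\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, take $a,v,b_n$ from (T$_\lambda$), and put $\eps'=\eps\one_{\{|\eps|\le b_n\}}$. With probability at least $1-\delta$, every $S$ equals the sum $S'$ formed from the truncated errors. Since $\E\eps=0$, the Cauchy--Schwarz inequality gives $|\E\eps'|\le\sigma\PP(|\eps|>b_n)^{1/2}\le\sigma N^{-1/2}\le\sigma\lambda$. From $e^z\le1+z+z^2e^{|z|}$ we obtain, with $D=\sigma+av$,
\begin{equation}\label{mgf}
\E e^{s\eps'}\le1+|s|\sigma\lambda+s^2v\le e^{D\lambda|s|}\qquad\text{for }|s|\le a\lambda .
\end{equation}
Let $\theta=a\log n/(A\lambda)$. Then $\theta w_j\le a\lambda$, so $\E e^{\pm\theta S'}\le e^{D\lambda\theta}$ by independence. With $K=2A^2/a$, Markov's inequality yields
\[
\PP\bigl(|S'|>(D+K)\lambda\bigr)\le2e^{-K\lambda\theta}=2n^{-2A}.
\]
Hence $\PP\bigl(\max|S|>(D+K)\lambda\bigr)\le\delta+2n^{-A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
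Let $\bar\eps_i=N_i^{-1}\sum_j\eps_{ij}$. As $Y_i$ is $c$-Lipschitz,
\begin{equation}\label{riem}
|\wh\tau_i-\tau_i-\bar\eps_i|\le c/N .
\end{equation}
Part (a) follows from $\E|\bar\eps_i|\le\sigma N^{-1/2}$. Part (b) follows from Lemma~\ref{lem}, since the $n$ averages $\bar\eps_i$ have weights at most $1/N=r^2/\log n$.

For (c), let $e_i$ be the step function of the bin averages of the errors of subject $i$. Again by the Lipschitz property,
\begin{equation}\label{bias}
\|\wh Y_i-Y_i-e_i\|_\infty\le c\gamma .
\end{equation}
By (P) there are $nL=n^{O(1)}$ bin averages, and by \eqref{count} their weights are at most $2/(N\gamma)=O(\alpha^2/\log n)$. So Lemma~\ref{lem} gives
\[
\Delta:=\max_{i\le n}\|\wh Y_i-Y_i\|_\infty=O_p(\alpha).
\]
With probability tending to one $\Delta\le\kappa_0/2$, and then $\wh Y_i\ge\kappa_0/2$ and $I_i\ge\kappa_0/2$ for all $i$. Since $|I_i-\tau_i|\le\Delta$ and $f_i\le\kappa_1/\kappa_0$, assertion \eqref{shape} follows from the identity
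\[
I_i\,(\wh f_i-f_i)=(\wh Y_i-Y_i)-(I_i-\tau_i)f_i .
\]
Finally, fix $u\in[0,1]$ and put $t=\wh Q_i(u)$. By \eqref{Q} we have $\int_0^{Q_i(u)}Y_i=u\int_0^1Y_i$ and $\int_0^t\wh Y_i=u\int_0^1\wh Y_i$, so
\begin{equation}\label{key}
\int_{Q_i(u)}^{t}Y_i=\int_0^1\bigl(\one_{[0,t]}-u\bigr)\bigl(Y_i-\wh Y_i\bigr).
\end{equation}
In absolute value, the left side is at least $\kappa_0|\wh Q_i(u)-Q_i(u)|$ and the right side is at most $\Delta$. Thus $d_W(\wh f_i,f_i)\le\Delta/\kappa_0$, which proves \eqref{wass}.
\end{proof}

\section{Proofs of the additional results}\label{appB}

\subsection{The sharper Wasserstein rate}

We use two inequalities of Doob \citep[Chapter 4]{Du}. A martingale $M_1,\dots,M_m$ satisfies $\E\max_kM_k^2\le4\E M_m^2$. A nonnegative supermartingale started at $1$ ever exceeds $z>0$ with probability at most $1/z$.

\begin{proof}[Proof of Proposition~\ref{sharp}]
Put $h_i=\wh Y_i-Y_i-e_i$. By \eqref{key},
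\[
\kappa_0\,d_W(\wh f_i,f_i)\le2\sup_t\Bigl|\int_0^t(h_i+e_i)\Bigr| .
\]
For a function $g$ of total variation $V(g)$, comparison on each cell $[(j-1)/N_i,j/N_i]$ gives $|N_i^{-1}\sum_jg(t_{ij})-\int_0^1g|\le V(g)/N$. For $g=h_i\one_{B_\ell}$ the sum vanishes, and $V(g)\le3c\gamma$ by \eqref{bias} and the Lipschitz property. Each complete bin therefore contributes at most $3c\gamma/N$ to $|\int_0^th_i|$, and the one incomplete bin at most $c\gamma^2$.

The function $t\mapsto\int_0^te_i$ is linear on each bin. At the ends of the bins it equals a partial sum of $\sum_jw_{ij}\eps_{ij}$, where $w_{ij}=\gamma/m_{i\ell}\le2/N$ for $t_{ij}\in B_\ell$, and $\sum_jw_{ij}=1$. Writing $S_i^*$ for the largest absolute partial sum, we obtain
\[
\kappa_0\,d_W(\wh f_i,f_i)\le2\bigl(3c/N+c\gamma^2+S_i^*\bigr).
\]
The first claim follows from $\E(S_i^*)^2\le4\sigma^2\sum_jw_{ij}^2\le8\sigma^2/N$.

For the second claim, return to the proof of Lemma~\ref{lem} with $\lambda=r$ and $A=2$. By \eqref{mgf}, for either sign, $\exp\{\theta\sum_{j\le k}w_{ij}(\pm\eps'_{ij}-Dr)\}$ is a supermartingale in $k$. Using Doob's inequality in place of Markov's gives $\max_iS_i^*=O_p(r)$. It remains to note that $1/N+\gamma^2=O(r)$.
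\end{proof}

\subsection{Global Fr\'echet regression}\label{appreg}

\begin{proof}[Proof of Theorem~\ref{reg}]
As in \citet{GM}, we use that $\Pi$ is $1$-Lipschitz, so that it suffices to compare the weighted means. By the Cauchy--Schwarz inequality,
\[
\Bigl\|\frac1n\sum_is_{in}(x)(\wh R_i-R_i)\Bigr\|^2
\le\bigl\{1+(x-\bar X)^T\wh\Sigma^{-1}(x-\bar X)\bigr\}\cdot\frac1n\sum_i\|\wh R_i-R_i\|^2 .
\]
The first factor, which equals $n^{-1}\sum_is_{in}^2(x)$, is $O_p(1)$. The second is $O_p(N^{-1})$ for $R=\tau$ by \eqref{riem}, and $O_p(N^{-1}+\alpha^4)$ for $R=Q$ by Proposition~\ref{sharp}. Next,
\[
\frac1n\sum_is_{in}(x)R_i=\bar R+(x-\bar X)^T\wh\Sigma^{-1}\Bigl(\frac1n\sum_iX_iR_i-\bar X\bar R\Bigr)
\]
is a function of the sample means of $R$, $X$, $XX^T$ and $XR$. These variables take values in Hilbert spaces and have finite second moments, so their sample means are within $O_p(n^{-1/2})$ of their expectations. The function is Lipschitz near the expectations, and its value at them is $\E(s(X,x)R)$.
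\end{proof}

To see that $\E\|X\|^2<\infty$ is not enough, let $X$ be symmetric with $\PP(|X|>z)=z^{-3}$ for $z\ge1$. Take $Y\equiv2+\operatorname{sign}(X)$, $\kappa_0=1$, $x=1$ and $N=n$. Then $\Sigma=3$ and $\tau_{G_\oplus}(1)=5/2$, and the two displays above give $\wh\tau_{G_\oplus}(1)=2+3/(2\wh\Sigma)+O_p(n^{-1/2})$. As $X^2$ is Pareto with index $3/2$, $n^{1/3}(\wh\Sigma-3)$ has a nondegenerate stable limit \citep[Chapter 3]{Du}. The error is thus of order $n^{-1/3}$.

\subsection{Necessity of the conditions}

The following converse to Lemma~\ref{lem} uses the classical device of bounding a tail probability from below by making each of several blocks large; see, for example, \citet[Section 8.1]{LT}.

\begin{lemma}\label{lemconv}
Assume (A1), (A2) and $\sigma>0$, and let $\lambda\in\{r,\alpha\}$. Suppose that the errors are partitioned into $M\ge n$ nonrandom groups with sizes between $m$ and $Cm$, where $C$ is constant and the integer $m$ satisfies $m\lambda^2\asymp\log n$. If the largest absolute group average is $O_p(\lambda)$, then $\log M=O(\log n)$ and (T$_\lambda$) holds.
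\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$. There is an integer $K\ge\sigma$ such that, with $y=Km\lambda$, all group sums lie in $[-y,y]$ with probability at least $1-\eta$. By independence, their probabilities of falling outside add up to at most $-\log(1-\eta)\le2\eta$. So some group sum $S$ has $\PP(|S|>y)\le2\eta/M$.

Let $U_\nu$ denote a sum of $\nu$ independent copies of $\eps$. For positive integers $k,\nu$ with $k\nu\le m$, split that group into $k$ blocks of length $\nu$ and a remainder. The sum over the remainder has variance at most $Cm\sigma^2=o(y^2)$, so it is at least $-y$ with probability at least $1/2$. If also each block sum exceeds $2y/k$, then $S>y$. Therefore
\begin{equation}\label{block}
\PP(U_\nu>2y/k)^k\le4\eta/M\qquad\text{whenever }k\nu\le m .
\end{equation}

Take $\nu=\lfloor(4K\lambda)^{-2}\rfloor\to\infty$ and $k=\lfloor m/\nu\rfloor\asymp\log n$. Then $2y/k\le4K\lambda\nu\le\sqrt\nu$, and $\PP(U_\nu>\sqrt\nu)$ has a positive limit by the central limit theorem. So \eqref{block} gives $\log M=O(\log n)$.

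Now let $\nu$ be arbitrary, and let $z>0$ satisfy $z^2\ge10\nu\sigma^2$. Consider the event that a specified term of $U_\nu$ exceeds $z$, while the other terms are each at most $z$ and have sum at least $-z/2$. These $\nu$ events are disjoint. By Chebyshev's inequality each has probability at least $\PP(\eps>z)(1-5\nu\sigma^2/z^2)$. Hence $\PP(U_\nu>z/2)\ge\nu\PP(\eps>z)/2$. Combining this with \eqref{block}, and arguing likewise for $-\eps$, we find
\begin{equation}\label{tail}
\PP(|\eps|>z)\le\frac4\nu\Bigl(\frac{4\eta}M\Bigr)^{1/k}
\qquad\text{if } k\nu\le m,\quad kz\ge4y,\quad z^2\ge10\nu\sigma^2 .
\end{equation}

Put $b_n=4y$. The choice $k=1$, $\nu=m$, $z=b_n$ gives $\PP(|\eps|>b_n)\sum_iN_i\le16C\eta$. For small $\eta$ this is the first requirement of (T$_\lambda$).

For $8K/\lambda\le z\le b_n$, choose $\nu=\lfloor\lambda^{-2}\rfloor$ and $k=\lceil4y/z\rceil\le8y/z\le m\lambda^2$. Then \eqref{tail} applies and gives
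\[
\PP(|\eps|>z)\le8\lambda^2n^{-1/k}\le8\lambda^2e^{-2a\lambda z},
\]
where $a>0$ is a constant with $2a\le\log n/(8Km\lambda^2)$. Summing over the events $\{j<\lambda|\eps|\le j+1\}$,
\[
\E\bigl(\eps^2e^{a\lambda|\eps|}\one_{\{|\eps|\le b_n\}}\bigr)
\le\sigma^2e^{8aK}+8\sum_{j\ge8K}(j+1)^2e^{a(j+1)-2aj}.
\]
The right side is finite and does not depend on $n$, which is the second requirement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
Sufficiency is Theorem~\ref{main}. If \eqref{size} holds, then $\max_i|\bar\eps_i|=O_p(r)$ by \eqref{riem}. Lemma~\ref{lemconv}, with the subjects as groups and $m=N$, gives (T$_r$).

Suppose that \eqref{shape} holds as well. Then all $I_i$ are nonzero with probability tending to one. Averaging $\wh Y_i=I_i\wh f_i$ over the grid gives, uniformly in $i$,
\[
\wh\tau_i=I_i\cdot\frac1{N_i}\sum_j\wh f_i(t_{ij})=I_i\bigl(1+O_p(\alpha)\bigr).
\]
By \eqref{size} and (S0) we get $\max_i|I_i-\tau_i|=O_p(\alpha)$, and hence $\max_i\|\wh Y_i-Y_i\|_\infty=O_p(\alpha)$. Now \eqref{bias} shows that $\max_i\|e_i\|_\infty=O_p(\alpha)$. Lemma~\ref{lemconv}, with the $M=nL$ bins as groups and $m=\lceil N\gamma/2\rceil$, gives (T$_\alpha$) and $\log L=O(\log n)$. Since $N\asymp L^3\log n$, condition (P) follows.
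\end{proof}

\end{document}
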